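# Oracle Estimation of Latent Group Slopes in Geometrically Mixing Panels of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many periods are needed to estimate the slopes of $K\ge2$ latent groups as accurately as if membership were known. We study linear fixed effects panels with a fixed number of separated, non-negligible groups. Units are independent but need not be identically distributed, regressors are second-order stationary, and the strong mixing coefficient at lag $g$ is $O(\rho^g)$. Put $\ell_N=\ln N/(2\ln(1/\rho))$. When moments of all orders are bounded, a suitably tuned new estimator has the oracle property if $\liminf T/\ell_N>\lceil\log_2(K+1)\rceil$. More than $4K$ moments suffice with a larger constant. The estimator matches the infeasible within estimator under strict exogeneity, and the infeasible pooled GMM estimator under valid, strong instruments. Conversely, if $\limsup T/\ell_N<\max\{2,\log_2(K+1)\}$, no estimator is uniformly $\sqrt N$-consistent over such panels with collinear slopes and errors bounded by a sufficiently large constant. The worst-case constant is thus exact for $K=2,3,7,15,\ldots$, and is determined to within less than one for every $K$.

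**JEL Classification:** C33, C36, C38

**Key Words:** Latent groups; Minimax lower bound; Misclassification bias; Oracle property; Panel structure model; Strong mixing

## 1 Introduction

Latent group models let a researcher pool units that respond alike without saying in advance which units these are. Their main theoretical support is the oracle property: the estimated group slopes behave as if membership had been observed. Many panels are wide and short, so it matters how large $T$ must be relative to $N$ for this property to be attainable.

Existing results fall into two categories. The first obtains the oracle property from accurate classification. Su, Shi, and Phillips (2014, hereafter SSP; published in revised form in 2016) do so for the classifier-Lasso in their Theorems 2.2, 2.4 and 2.5. Their primitive conditions require $T/\ln N\to\infty$ even for bounded data, and require $T$ to exceed a power of $N$ under finite moments. Bonhomme and Manresa (2015) and Nishi (2025) need $T$ to exceed a power of $N$ for K-means. Liu, Shang, Zhang, and Zhou (2020) allow $\ln N$ to grow like a fractional power of $T$ under exponential tails. Dzemski and Okui (2021) tolerate a few misclassified units, but assume serial independence and still need $T/\ln N\to\infty$.

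The second category treats the panel as a finite mixture with fixed $T$; see Hall and Zhou (2003), Kasahara and Shimotsu (2009), and Bonhomme, Jochmans, and Robin (2016). Classification is then unnecessary. These methods rely on exact independence or a Markov structure over time, and on a common distribution within each group.

The present paper keeps the geometric mixing and the distributional heterogeneity allowed by SSP, and determines the required panel length. The natural unit of time is
$$\ell_N=\frac{\ln N}{2\ln(1/\rho)},$$
the lag $g$ at which $\rho^g=N^{-1/2}$.

First, we obtain the oracle property with $T$ proportional to $\ell_N$. In this range uniformly consistent classification can be impossible. We assume independent units, second-order stationary regressors, separated and non-negligible groups, more than $4K$ moments, and either strict exogeneity or valid, strong instruments.

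Second, we show that the cost of additional groups is logarithmic. Our moment condition multiplies $K+1$ statistics computed at different dates. Spacing these dates evenly would take about $K\ell_N$ periods. When all moments are bounded, a signed combination of spacings takes only about $\lceil\log_2(K+1)\rceil\ell_N$.

Third, we prove that any estimator needs about $\max\{2,\log_2(K+1)\}\ell_N$ periods in the worst case over slopes and bounded errors. With two or three groups and all moments bounded, the threshold is therefore exactly $\ln N/\ln(1/\rho)$.

Several ingredients have precedents. A polynomial that vanishes at every group parameter underlies moment estimation of mixtures (Lindsay, 1989) and the product-of-residuals method of Vidal, Soatto, Ma, and Sastry (2003). It is also a signed counterpart of SSP's multiplicative penalty. Patton and Weller (2023) classify on some periods and estimate on others. Our signed combination is the formula of Smolyak (1963), applied to time gaps. Moment matching is a standard source of lower bounds for mixtures (Wu and Yang, 2020). The lacunary sets in our lower bound are related to the Cantor sets of Merlevède, Peligrad, and Rio (2009) and to the merging clusters of Ménard and Singh (2016). To our knowledge, the estimator and the two bounds are new.

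Section 2 treats least squares and gives the lower bound. Section 3 treats GMM, and Section 4 concludes. Appendices A and B contain the proofs.

NOTATION. $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_s$ is the $L^s$ norm, and $\sigma_{\min}$ is the smallest singular value. Limits are taken as $(N,T)\to\infty$ jointly, and "w.p.a.1" means with probability approaching one. The positive constants $c$ and $C$ do not depend on $i,t,N,T$ and may change between appearances.

## 2 Least Squares Estimation

### 2.1 Panel Structure Models

For $i=1,\ldots,N$ and $t=1,\ldots,T$, let
$$y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad \beta_i^0=\alpha_k^0\in\mathbb R^p\ \text{ for } i\in G_k^0. \tag{2.1}$$
The unknown sets $G_1^0,\ldots,G_K^0$ partition the units and have sizes $N_1,\ldots,N_K$. Memberships and fixed effects are nonrandom. The integers $p$ and $K\ge2$ are fixed, and $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_K)$.

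For a set $I$ of consecutive periods, let $\bar x_{iI}$ be the average of $x_{it}$ over $I$. Define the within score
$$\psi_{iI}(\beta)=\frac1{|I|}\sum_{t\in I}(x_{it}-\bar x_{iI})(y_{it}-x_{it}'\beta)=e_{iI}+H_{iI}(\beta_i^0-\beta), \tag{2.2}$$
where $e_{iI}=\psi_{iI}(\beta_i^0)$ and $H_{iI}=|I|^{-1}\sum_{t\in I}(x_{it}-\bar x_{iI})x_{it}'$. We drop $I$ when it is the whole sample. The oracle estimator $\bar\alpha_k$ solves $\sum_{i\in G_k^0}\psi_i(\bar\alpha_k)=0$.

### 2.2 Estimation of $\boldsymbol\alpha$

**Pilot.** Draw a simple random sample $\mathcal P$ of $\lceil\sqrt N\rceil$ units, independently of the data. Let $\check{\boldsymbol\alpha}$ minimize
$$S(\boldsymbol\alpha)=|\mathcal P|^{-1}\sum_{i\in\mathcal P}\min_k\|\psi_i(\alpha_k)\|^2. \tag{2.3}$$

**Design.** For integers $d\ge0$ and $n\ge1$, put $J(d,n)=dn+2^{d+1}-d-1$. We define a formal signed sum $\Lambda_{d,n}$ of increasing $2^d$-tuples from $\{1,\ldots,J(d,n)\}$. Start from $\Lambda_{0,n}=(1)$ and set
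$$\Lambda_{d,n}=\sum_{m=1}^{n}\Lambda_{d-1,m}\odot\Lambda_{d-1,n+1-m}-\sum_{m=1}^{n-1}\Lambda_{d-1,m}\odot\Lambda_{d-1,n-m}. \tag{2.4}$$
Here $\Lambda_{d-1,m}\odot\Lambda_{d-1,m'}$ concatenates tuples and multiplies their weights, after adding $J(d,n)-J(d-1,m')$ to every entry of the second tuple. The first factor is thus aligned with the start of the range and the second with its end. For example,
$$\Lambda_{2,n}=\sum_{m=1}^n(1,\,m+2,\,m+n+3,\,2n+5)-\sum_{m=1}^{n-1}(1,\,m+2,\,m+n+4,\,2n+5).$$
By induction, the weights sum to one and every tuple begins with $1$.

Fix a tuning integer $n$, and put
$$\bar d=\lceil\log_2(K+1)\rceil,\qquad J=J(\bar d,n),\qquad b=\lfloor T/J\rfloor .$$
Write $\Lambda(\mathbf j)$ for the weight of $\mathbf j=(j_0,\ldots,j_{2^{\bar d}-1})$ in $\Lambda_{\bar d,n}$. Segment $j$ consists of periods $(j-1)b+1,\ldots,jb$, and $\psi_{ij},e_{ij},H_{ij}$ refer to this segment.

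**Moment function.** For $j\in\{1,J\}$, let $\iota_{ikj}$ indicate that $k$ is the smallest minimizer of $l\mapsto\|\psi_{ij}(\check\alpha_l)\|$. Put
$$\gamma_{il}=\frac{\psi_{i1}(\check\alpha_l)}{\max\{\|\psi_{i1}(\check\alpha_l)\|^2,(\ln T)^{-2}\}}.$$
Define products and contrasts by
$$\Pi_{ik}(\boldsymbol\alpha;\mathbf j)=\iota_{ik1}\,\psi_{ij_k}(\alpha_k)\prod_{l=1,\,l\ne k}^K\gamma_{il}'\psi_{ij_l}(\alpha_l),$$
$$D_{ikj}(\boldsymbol\alpha)=\{\psi_{ij}(\alpha_k)-\psi_{i,n+2}(\alpha_k)\}\times\begin{cases}\iota_{ik1},&j\ge n+2,\\ \iota_{ikJ},&j<n+2.\end{cases}$$
The moment function for group $k$ is
$$\Psi_{ik}(\boldsymbol\alpha)=\sum_{\mathbf j}\Lambda(\mathbf j)\{\Pi_{ik}(\boldsymbol\alpha;\mathbf j)-D_{ikj_k}(\boldsymbol\alpha)\}+\frac1J\sum_{j=1}^JD_{ikj}(\boldsymbol\alpha). \tag{2.5}$$

At $\boldsymbol\alpha^0$, one score in each product has mean zero, whichever group unit $i$ belongs to. Misclassification therefore causes no bias if segments are independent. The design controls the bias due to their dependence. The contrasts restore equal weights across segments, which gives efficiency.

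**Estimator.** Let $\bar\Psi_k=N^{-1}\sum_{i\notin\mathcal P}\Psi_{ik}$, $\hat Q_k=N^{-1}\sum_{i\notin\mathcal P}\iota_{ik1}H_i$ and $\hat A_k=\hat Q_k^{-1}$. Starting at $\check{\boldsymbol\alpha}$, iterate the map
$$\mathcal T(\boldsymbol\alpha)=\big(\alpha_k+\hat A_k\bar\Psi_k(\boldsymbol\alpha)\big)_{k=1}^K. \tag{2.6}$$
The estimator $\hat{\boldsymbol\alpha}$ is the limit, or $\check{\boldsymbol\alpha}$ if the iteration is undefined or does not converge.

### 2.3 Preliminary Rates of Convergence

ASSUMPTION A1. (i) *The processes $\{(x_{it},u_{it})\}_{t\le T}$ are independent across $i$. For some $\rho\in(0,1)$, each satisfies $|P(A\cap B)-P(A)P(B)|\le C\rho^g$ whenever $g\geq1$, $A$ depends on periods up to $t$, and $B$ depends on periods from $t+g$ on.*

(ii) *$\mathbb E\|x_{it}\|^{2q}+\mathbb E|u_{it}|^{2q}\le C$ for some $q>2K$.*

(iii) *$\mathbb E u_{it}=0$ and $\mathbb E(x_{is}u_{it})=0$ for all $s,t$.*

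(iv) *Each $\{x_{it}\}_{t\le T}$ is covariance stationary, with $\sigma_{\min}(\mathrm{Var}(x_{it}))\ge c$.*

(v) *$N_k\ge cN$, $\|\alpha_k^0\|\le C$, and $\|\alpha_k^0-\alpha_l^0\|\ge c$ for $k\ne l$.*

Errors may be nonstationary, conditionally heteroskedastic, and differently distributed for every unit. Distributions and slopes may change with $(N,T)$, so our conclusions are uniform over panels that satisfy A1 with given constants.

The mixing rate is that of SSP's Assumption C1. Independence, stationarity and strict exogeneity resemble the conditions they offer for their high-level Assumption A3, although A3 itself is more general. Our moment condition is stronger than their weakest one. Predetermined regressors are deferred to Section 3.

**Theorem 2.1** *Suppose that Assumption A1 holds. Then*

(i) *$\check{\boldsymbol\alpha}-\boldsymbol\alpha^0=o_P(1)$ after matching labels;*

(ii) *w.p.a.1, $K$ is the smallest number of centers for which the minimum of (2.3) is at most $T^{-1/2}$.*

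By part (ii) we may treat $K$ as known. Labels are matched as in part (i) from now on. The next theorem places no restriction on the relative growth of $N$ and $T$.

**Theorem 2.2** *Suppose that Assumption A1 holds and $n$ is fixed. For every $0<\kappa<(1-K/q)\,n/J$ and every $k$,*
$$\hat\alpha_k-\bar\alpha_k=o_P\big((NT)^{-1/2}\big)+O_P(\rho^{\kappa T}).$$

### 2.4 The Oracle Property

Define
$$\Omega_k=\frac TN\sum_{i\in G_k^0}\mathbb E(e_ie_i'),\qquad \hat V_k=\frac1{N^2}\hat A_k\sum_{i\notin\mathcal P}\Psi_{ik}(\hat{\boldsymbol\alpha})\Psi_{ik}(\hat{\boldsymbol\alpha})'\hat A_k'.$$

**Theorem 2.3** *Suppose that Assumption A1 holds and*
$$\liminf\frac T{\ell_N}>\frac q{q-K}\,\lceil\log_2(K+1)\rceil. \tag{2.7}$$
*Fix $n$ so large that $\liminf T/\ell_N>\frac q{q-K}\frac Jn$, which is possible because $J/n\to\bar d$ as $n\to\infty$. Then, for every $k$,*

(i) *$\sqrt{N_kT}(\hat\alpha_k-\bar\alpha_k)=o_P(1)$;*

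(ii) *if also $\sigma_{\min}(\Omega_k)\ge c$, then $\hat V_k^{-1/2}(\hat\alpha_k-\alpha_k^0)\xrightarrow{D}N(0,I_p)$.*

REMARK 1. If A1(ii) holds for every $q$, with a constant depending on $q$, then $\liminf T/\ell_N>\bar d$ suffices. This covers SSP's exponential moment case. Under the finite moments in A1(ii), the required length falls from a power of $N$ to a multiple of $\ln N$.

### 2.5 The Necessary Panel Length

Let $d_H$ be the Hausdorff distance between sets of slopes, which ignores labels.

**Theorem 2.4** *Fix $\rho\in(0,1)$, $\epsilon>0$ and distinct vectors $\alpha_1^*,\ldots,\alpha_K^*$. Let $K'\ge2$ be the largest number of them on one line, and put*
$$\underline d=\max\{2,\log_2(K'+1)\}.$$
*There are constants $C$ and $T_0$ with the following property. For all $T\ge T_0$, all $N\ge C$ and every estimator $\tilde{\boldsymbol\alpha}$, some panel satisfying Assumption A1 has*
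$$P\Big(d_H(\tilde{\boldsymbol\alpha},\boldsymbol\alpha^0)\ge\rho^{(1+\epsilon)T/\underline d}\Big)\ge\frac12-\frac CN .$$
*In this panel the $x_{it}$ are IID uniform on $\{-1,1\}^p$, the errors have mean zero given all regressors, $|u_{it}|\le C$, the mixing coefficients are at most $\rho^g$, $N_k\ge N/(2K)$, and $\|\boldsymbol\alpha^0-\boldsymbol\alpha^*\|\le C\rho^{T/\underline d}$.*

*Consequently, if $\limsup T/\ell_N<\underline d$, then for small enough $\epsilon$ no estimator is uniformly $\sqrt N$-consistent over these panels, and none has the oracle property uniformly.*

REMARK 2. If $K\in\{2,3\}$, then $\underline d=\bar d=2$ for every configuration of slopes. If the slopes are collinear, as they always are when $p=1$, then $\bar d-1<\underline d\le\bar d$, with equality when $K+1$ is a power of two. We do not determine the exact constant in the remaining cases.

REMARK 3. The error bound $C$ depends on $\epsilon$. Sharpness therefore means that no smaller constant is valid for all moment bounds in A1. The least favorable errors are nonstationary, and we claim no lower bound for strictly stationary errors.

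REMARK 4. Theorem 2.3 cannot be obtained through uniform classification consistency. In the first model in the proof of Theorem 2.4, errors are independent over time and have scale $L$. The laws of two groups share a component of mass $(1-1/L)^T$. If $T=O(\ln N)$ and $L$ is large, a diverging number of units fall in this component. When memberships are drawn at random, those of these units can only be guessed.

## 3 GMM Estimation of Panel Structure Models

We now allow predetermined or endogenous regressors. Suppose period $0$ is observed, and let $z_{it}$ be a vector of at least $p$ instruments, of fixed dimension. Replace (2.2) by
$$\psi_{iI}(\beta)=\frac1{|I|}\sum_{t\in I}z_{it}(\Delta y_{it}-\Delta x_{it}'\beta),\qquad H_{iI}=\frac1{|I|}\sum_{t\in I}z_{it}\Delta x_{it}'.$$
Given symmetric weight matrices $W_k$, use $\hat A_k=(\hat Q_k'W_k\hat Q_k)^{-1}\hat Q_k'W_k$ in (2.6). The oracle $\bar\alpha_k$ is now the GMM estimator based on $\sum_{i\in G_k^0}\psi_i$ with weight $W_k$.

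ASSUMPTION B1. (i) *A1(i) holds for $\{(\Delta x_{it},z_{it},\Delta u_{it})\}$, and A1(v) holds.*

(ii) *$\mathbb E(z_{it}\Delta u_{it})=0$, and $\mathbb E\|z_{it}\Delta x_{it}'\|^q+\mathbb E\|z_{it}\Delta u_{it}\|^q\le C$ for some $q>2K$.*

(iii) *$Q_i=\mathbb E(z_{it}\Delta x_{it}')$ does not depend on $t$, $\sigma_{\min}(Q_i)\ge c$, and $\sigma_{\min}(N^{-1}\sum_{i\in G_k^0}Q_i)\ge c$.*

(iv) *$W_k=W_k^0+o_P(1)$, where $W_k^0$ is nonrandom and symmetric with eigenvalues in $[c,C]$.*

**Theorem 3.1** *Theorems 2.1–2.3 hold for the GMM estimator with Assumption B1 in place of A1. Theorem 2.4 holds with B1 in place of A1 and $T+1$ in place of $T$.*

REMARK 5. SSP's penalized GMM estimator generally lacks the oracle property, while their post-Lasso estimator obtains it from uniform classification (their Theorem 3.5). Theorem 3.1 reaches the same pooled GMM benchmark under (2.7).

## 4 Conclusion

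Under Assumption A1 or B1, oracle estimation of group slopes is possible with $T$ of order $\ln N$, even when many units cannot be classified. With all moments bounded, the worst-case threshold for $T/\ell_N$ lies between $\max\{2,\log_2(K+1)\}$ and $\lceil\log_2(K+1)\rceil$. The results are asymptotic, and we make no claim about finite-sample performance.

# APPENDIX

## A Proof of the Results in Section 2

We use two published inequalities.

**(F1)** If $U$ and $V$ are measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\varpi$, and $1/s+1/s'<1$, then $|\mathrm{Cov}(U,V)|\le8\varpi^{1-1/s-1/s'}\|U\|_s\|V\|_{s'}$. This is Davydov's inequality (Doukhan, 1994, Section 1.2.2).

**(F2)** If $\xi_t$ is centered and satisfies the mixing bound in A1(i), and $2<s<s'$, then $\|\sum_{t\in I}\xi_t\|_s\le C|I|^{1/2}\max_t\|\xi_t\|_{s'}$ for every set $I$ of consecutive periods (Shao and Yu, 1996, Theorem 4.1).

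Fix $\bar q\in(2K,q)$. Bounds below hold for large $T$, uniformly in $i$.

**Lemma A.1** *Under Assumption A1:*

(a) *$\mathbb Ee_i=\mathbb Ee_{ij}=0$, and $Q_i=\mathbb EH_{ij}$ does not depend on $j$.*

(b) *The singular values of $Q_i$ and $\bar Q_k=N^{-1}\sum_{i\in G_k^0}Q_i$ lie in $[c,C]$.*

(c) *$e_i$, $e_{ij}$, $H_i-Q_i$ and $H_{ij}-Q_i$ are $O(T^{-1/2})$ in $L^{\bar q}$.*

(d) *$\|e_i-J^{-1}\sum_je_{ij}\|_2=O(T^{-1})$.*

**Proof.** With $x_{it}^*=x_{it}-\mathbb Ex_{it}$,
$$e_{iI}=\frac1{|I|}\sum_{t\in I}x_{it}^*u_{it}-\bar x_{iI}^*\bar u_{iI},\qquad H_{iI}=\frac1{|I|}\sum_{t\in I}x_{it}^*x_{it}^{*\prime}-\bar x_{iI}^*\bar x_{iI}^{*\prime}.$$
Part (a) follows from A1(iii)–(iv). By (F2) with $(s,s')=(2\bar q,2q)$, the products of averages are $O(1/|I|)$ in $L^{\bar q}$. Hence $Q_i=\mathrm{Var}(x_{it})+O(1/T)$, which gives (b). Applying (F2) with $(\bar q,q)$ to the centered sums gives (c). Part (d) follows from the bound on the products of averages and $0\le T-Jb<J$. ■

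**Proof of Theorem 2.1.** Call unit $i$ regular if $\|e_i\|+\|H_i-Q_i\|\le T^{-1/4}$. By Lemma A.1(c), the expected fraction of irregular pilot units tends to zero. By A1(v) and random sampling, w.p.a.1 each group has at least $c|\mathcal P|$ regular pilot units. On this event, for any finite collection of centers and every $k$,
$$S(\boldsymbol\alpha)\ge c\Big(c\min_l\|\alpha_l-\alpha_k^0\|-T^{-1/4}\Big)_+^2 .$$
Also $S(\check{\boldsymbol\alpha})\le S(\boldsymbol\alpha^0)=O_P(1/T)$. So every true slope is within $o_P(1)$ of a pilot center, and separation gives (i). With fewer than $K$ centers, some true slope is at least half the minimal separation from all of them. The criterion is then bounded away from zero w.p.a.1, which gives (ii). ■

**Lemma A.2** *Consider a process satisfying the mixing bound in A1(i). For $0\le l<2^d$, let the scalar $X_l(j)$ depend only on segment $j$. Suppose that $\mathbb EX_l(j)=\xi_l$ and $\|X_l(j)\|_{q_l}\le1$ for all $j$, where $q_l\in(1,\infty]$ and $\sum_l1/q_l\le\varsigma<1$. Put $\theta=\rho^{(1-\varsigma)b}$. Then*
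$$\Big|\sum_{\mathbf j}\Lambda_{d,n}(\mathbf j)\,\mathbb E\prod_lX_l(j_l)-\prod_l\xi_l\Big|\le C\theta^n,$$
*where $C$ does not depend on $b$. The same holds for every translate of the design.*

**Proof.** We use induction on $d$, for all $n$ and all translates. For $d=0$ the left side is zero.

For $d\ge1$, let $U_m$ be the sum, weighted by $\Lambda_{d-1,m}$, of the products of the first $2^{d-1}$ variables. Let $V_m$ be the corresponding sum for the last $2^{d-1}$ variables, aligned with the end of the range. By (2.4), the expectation to be evaluated is that of
$$\sum_{m=1}^nU_mV_{n+1-m}-\sum_{m=1}^{n-1}U_mV_{n-m}.$$
If $m+m'\le n+1$, the number of whole segments between the ranges of $U_m$ and $V_{m'}$ is
$$J(d,n)-J(d-1,m)-J(d-1,m')=n+(d-1)(n+1-m-m')\ge n.$$
Hölder's inequality and (F1) give $|\mathrm{Cov}(U_m,V_{m'})|\le C\theta^n$.

Let $u$ and $v$ be the products of the $\xi_l$ over the two halves. By the induction hypothesis, $\mathbb EU_m=u+f_m$ and $\mathbb EV_m=v+g_m$ with $|f_m|+|g_m|\le C\theta^m$. Up to $O(\theta^n)$, the expectation therefore equals
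$$uv+f_nv+ug_n+\sum_{m=1}^nf_mg_{n+1-m}-\sum_{m=1}^{n-1}f_mg_{n-m},$$
because all other terms linear in $f$ or $g$ cancel. Every term after $uv$ is $O(\theta^n)$. ■

**Proof of Theorem 2.2.** Choose $\bar q$ so that $\kappa<(1-K/\bar q)n/J$. By Theorem 2.1, there is a nonrandom $\eta_{NT}\to0$ such that $\|\check{\boldsymbol\alpha}-\boldsymbol\alpha^0\|\le\eta_{NT}$ w.p.a.1. In Steps 1–3 we condition on $\mathcal P$ and the pilot data, on this event, and take $i\notin\mathcal P$. These units remain independent with unchanged laws. All bounds are uniform in the conditioning and in the numbering of the groups. Write $\iota_{ik}^0=\mathbf 1\{i\in G_k^0\}$.

*Step 1: the weights.* For $i\notin G_l^0$, put
$$\gamma_{il}^0=\frac{Q_i(\beta_i^0-\alpha_l^0)}{\|Q_i(\beta_i^0-\alpha_l^0)\|^2}.$$
These vectors are bounded, by Lemma A.1(b) and separation. Let $\Gamma_{ik}=\iota_{ik1}\bigotimes_{l\ne k}\gamma_{il}$. Let $\Gamma_{ik}^0=\bigotimes_{l\ne k}\gamma_{il}^0$ if $i\in G_k^0$, and $\Gamma_{ik}^0=0$ otherwise.

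Fix a small $\eta>0$. By Lemma A.1(c), outside an event of probability $O(1/T)$,
$$\|\psi_{ij}(\check\alpha_l)-Q_i(\beta_i^0-\alpha_l^0)\|\le\eta\quad\text{for all $l$ and } j\in\{1,J\}.$$
When this holds, $\iota_{ikj}=\iota_{ik}^0$ and $\|\Gamma_{ik}-\Gamma_{ik}^0\|\le C\eta$. We always have $\|\Gamma_{ik}\|\le(\ln T)^{K-1}$. Since $\eta$ is arbitrary, for every finite $s$ and $j\in\{1,J\}$,
$$\|\iota_{ikj}-\iota_{ik}^0\|_s+\|\Gamma_{ik}-\Gamma_{ik}^0\|_s\to0. \tag{A.1}$$

*Step 2: bias.* Each coordinate of $\Pi_{ik}(\boldsymbol\alpha^0;\mathbf j)$ is a finite sum of products. Each product contains one coordinate of $\Gamma_{ik}$ and one coordinate of each $\psi_{ij_l}(\alpha_l^0)$, $1\le l\le K$. After rescaling, apply Lemma A.2 with $\varsigma=K/\bar q$ and the following variables:

- $X_0(1)$ is the coordinate of $\Gamma_{ik}$, and $X_0(j)=\mathbb EX_0(1)$ for $j\ne1$. Recall that $j_0=1$ in every tuple.
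- For $1\le l\le K$, $X_l(j)$ is the coordinate of $\psi_{ij}(\alpha_l^0)$.
- For $l>K$, $X_l(j)=1$.

The mean $Q_i(\beta_i^0-\alpha_l^0)$ of the $l$th score does not depend on $j$. It is zero when $l$ is the group of $i$, so $\prod_l\xi_l=0$.

In $D_{ikj}(\boldsymbol\alpha^0)$, the difference of scores has mean zero for every unit. Since $J\ge2n+5$, both of its segments lie on the same side of the classifying segment, with at least $n$ whole segments in between. So (F1) bounds its expectation by $C\rho^{(1-1/\bar q)nb}$. Together,
$$\|\mathbb E\Psi_{ik}(\boldsymbol\alpha^0)\|\le C(\ln T)^{K-1}\rho^{(1-K/\bar q)nb}\le C\rho^{\kappa T}. \tag{A.2}$$

*Step 3: mean square approximation.* Let $i\in G_l^0$. In $\Pi_{ik}(\boldsymbol\alpha^0;\mathbf j)$, keep the factor $\psi_{ij_l}(\alpha_l^0)=e_{ij_l}$, which is $O(T^{-1/2})$ in $L^{\bar q}$. Replace $\Gamma_{ik}$ by $\Gamma_{ik}^0$ and the other scores by their means, one at a time. Use (A.1), Lemma A.1(c) and Hölder's inequality with $1/s+K/\bar q=1/2$. Each replacement costs $o(T^{-1/2})$ in $L^2$, and the result is $\iota_{ik}^0e_{ij_k}$.

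The difference of scores in $D_{ikj}(\boldsymbol\alpha^0)$ is also $O(T^{-1/2})$ in $L^{\bar q}$. So this contrast equals $\iota_{ik}^0(e_{ij}-e_{i,n+2})$ up to $o(T^{-1/2})$ in $L^2$. Substitute into (2.5), and use $\sum_{\mathbf j}\Lambda(\mathbf j)=1$ and Lemma A.1(d). This gives
$$\|\Psi_{ik}(\boldsymbol\alpha^0)-\iota_{ik}^0e_i\|_2=o(T^{-1/2}). \tag{A.3}$$

The same use of Hölder's inequality shows that the coefficients of the polynomial $\Psi_{ik}(\cdot)$ differ by $o(1)$ in $L^2$ from those of $\Psi_{ik}^0(\cdot)$. Here $\Psi_{ik}^0=0$ for $i\notin G_k^0$, and otherwise
$$\Psi_{ik}^0(\boldsymbol\alpha)=Q_i(\alpha_k^0-\alpha_k)\prod_{l\ne k}\gamma_{il}^{0\prime}Q_i(\alpha_k^0-\alpha_l). \tag{A.4}$$
This polynomial has bounded coefficients. At $\boldsymbol\alpha^0$, its derivative is $-Q_i$ in $\alpha_k$ and zero in the other arguments.

*Step 4: the fixed point.* By (A.2), (A.3) and independence across units,
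$$\bar\Psi_k(\boldsymbol\alpha^0)=\frac1N\sum_{i\in G_k^0}e_i+o_P\big((NT)^{-1/2}\big)+O_P(\rho^{\kappa T}). \tag{A.5}$$
We have restored the pilot units to the sum. Their contribution has unconditional second moment $O(|\mathcal P|/(N^2T))$, which is negligible. In particular, (A.5) is $O_P(\zeta)$ with $\zeta=(NT)^{-1/2}+\rho^{\kappa T}$.

By (A.1) and Lemma A.1, both $\hat Q_k$ and $N^{-1}\sum_{i\in G_k^0}H_i$ equal $\bar Q_k+o_P(1)$. With $A_k=\bar Q_k^{-1}$, it follows that
$$\hat A_k=A_k+o_P(1),\qquad A_k\bar Q_k=I_p,\qquad \bar\alpha_k-\alpha_k^0=\{A_k+o_P(1)\}\frac1N\sum_{i\in G_k^0}e_i. \tag{A.6}$$
By (A.4) and (A.6), the derivative of $\mathcal T$ has norm at most $C\|\boldsymbol\alpha-\boldsymbol\alpha^0\|+o_P(1)$, uniformly on the unit ball around $\boldsymbol\alpha^0$. Also $\mathcal T(\boldsymbol\alpha^0)-\boldsymbol\alpha^0=O_P(\zeta)$.

Hence, w.p.a.1, $\mathcal T$ maps a small fixed ball around $\boldsymbol\alpha^0$ into itself with Lipschitz constant at most $1/2$, and this ball contains the pilot. The iteration then converges to a fixed point with $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^0\|\le2\|\mathcal T(\boldsymbol\alpha^0)-\boldsymbol\alpha^0\|=O_P(\zeta)$. The derivative bound now gives
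$$\hat{\boldsymbol\alpha}-\mathcal T(\boldsymbol\alpha^0)=\mathcal T(\hat{\boldsymbol\alpha})-\mathcal T(\boldsymbol\alpha^0)=o_P(\zeta).$$
Combining this with (A.5) and (A.6) proves the theorem. ■

**Proof of Theorem 2.3.** Choose $\kappa'<\kappa<(1-K/q)n/J$ with $\kappa'T\ge\ell_N$ eventually. Then $\sqrt{NT}\rho^{\kappa T}\le\sqrt T\rho^{(\kappa-\kappa')T}\to0$, so (i) follows from Theorem 2.2.

The vectors $\sqrt Te_i$ are independent, centered and bounded in $L^{\bar q}$, where $\bar q>4$. Lyapunov's theorem, (A.6) and (i) give
$$(A_k\Omega_kA_k')^{-1/2}\sqrt{NT}(\hat\alpha_k-\alpha_k^0)\xrightarrow{D}N(0,I_p).$$
The coefficients of $\Psi_{ik}$ are bounded in $L^2$, and $T\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha^0\|^2=O_P(1/N)$. With (A.3), this gives
$$\frac TN\sum_{i\notin\mathcal P}\|\Psi_{ik}(\hat{\boldsymbol\alpha})-\iota_{ik}^0e_i\|^2=o_P(1).$$
Chebyshev's inequality and $|\mathcal P|=o(N)$ give $(T/N)\sum_{i\notin\mathcal P}\iota_{ik}^0e_ie_i'=\Omega_k+o_P(1)$. By the Cauchy–Schwarz inequality, $NT\hat V_k=A_k\Omega_kA_k'+o_P(1)$, which proves (ii). ■

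We turn to the lower bound. For a nonempty $A\subseteq\{1,\ldots,T\}$, let $\mathrm{diam}(A)=\max A-\min A$. If $|A|\ge2$, let $\mathrm{gap}(A)$ be the largest distance between successive elements of $A$. Let $\mathrm{cost}(A)$ be the minimum of $\sum_B\mathrm{gap}(B)$ over partitions of $A$ into runs $B$ of successive elements of $A$, each with at least two elements.

Given $h>0$, call $S$ *lacunary* if $\mathrm{gap}(S')\ge h|S'|$ for every $S'\subseteq S$ with $|S'|\ge2$. Let $r(A)$ be the largest size of a lacunary subset of $A$, with $r(\varnothing)=0$. For real $a$, with $0^0=1$, put
$$\phi_a(A)=\sum_{S\subseteq A}(-a)^{|A|-|S|}a^{r(S)}.$$

**Lemma A.3** *Let $h=T/\{(K'+1)\log_2(K'+1)\}$. Then $r(A)\le K'$ for all $A$. If $A\ne\varnothing$ and $\phi_a(A)\ne0$, then $|A|\ge2$ and $\mathrm{cost}(A)<T/\log_2(K'+1)$.*

**Proof.** Let $F(x)=x\log_2(x/h)$ for $x\ge h$, and $F(x)=0$ for $0\le x\le h$. This function is convex and nondecreasing, and $F(x)\le x+2F(x/2)$. Hence, for nonnegative arguments,
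$$F(x)\le g+F(x_1)+F(x_2)\quad\text{whenever }x\le\min(g,x_1+x_2). \tag{A.7}$$
For $|A|\ge2$, split $A$ at a largest gap $g$ into a left part $A_1$ and a right part $A_2$. Then $\mathrm{diam}(A)=g+\mathrm{diam}(A_1)+\mathrm{diam}(A_2)$.

If $A$ is lacunary, so are its parts, and $g\ge h|A|$. Induction and (A.7) give $\mathrm{diam}(A)\ge F(h|A|)$. Passing to a largest lacunary subset, every nonempty $A$ satisfies
$$\mathrm{diam}(A)\ge F(hr(A)). \tag{A.8}$$

Next, $\phi_a$ vanishes on singletons. We show by induction on $|A|\ge2$ that $\phi_a(A)\ne0$ implies
$$\mathrm{diam}(A)\ge F(\mathrm{cost}(A)). \tag{A.9}$$
Note that $\mathrm{cost}(A)\le g$. If $hr(A_1)+hr(A_2)>g$, apply (A.7) with $x=\mathrm{cost}(A)$ and $x_j=hr(A_j)$, and then (A.8).

Otherwise, the union of a lacunary subset of $A_1$ and a lacunary subset of $A_2$ is lacunary. Indeed, a subset of the union that meets both parts has at most $g/h$ elements and a gap of at least $g$. Subsets of lacunary sets are lacunary, so $r(S_1\cup S_2)=r(S_1)+r(S_2)$ for all $S_j\subseteq A_j$. Thus $\phi_a(A)=\phi_a(A_1)\phi_a(A_2)$, and both factors are nonzero. Both parts therefore have at least two elements and satisfy (A.9). Since $\mathrm{cost}(A)\le\mathrm{cost}(A_1)+\mathrm{cost}(A_2)$, (A.7) with $x_j=\mathrm{cost}(A_j)$ gives (A.9) for $A$.

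Finally, $\mathrm{diam}(A)<T=F(h(K'+1))$. Both claims follow from (A.8) and (A.9). ■

Fix $M\ge2$ and $L\ge2M$, and let $|a|\le M$. We identify a law of $s=(s_1,\ldots,s_T)\in\{-1,1\}^T$ with its density relative to the uniform law. Call a law *$a$-admissible* if $\mathbb E(Ls_t)=a$ for all $t$ and its strong mixing coefficients are at most $\rho^g$. Let $\mathcal H_a$ be the set of finite mixtures of $a$-admissible laws. Write
$$s^A=\prod_{t\in A}s_t,\qquad P_a=\prod_{t=1}^T(1+as_t/L),\qquad f_{a,A}=s^A\prod_{t\notin A}(1+as_t/L).$$
The IID law $P_a$ is $a$-admissible.

**Lemma A.4** *If $\sum_{|A|\ge2}|\nu_A|\,2^{|A|}\rho^{-\mathrm{cost}(A)}\le1$, then $P_a+\sum_{|A|\ge2}\nu_Af_{a,A}\in\mathcal H_a$.*

**Proof.** Fix $A$ and a partition that attains $\mathrm{cost}(A)$. Choose a sign $\sigma_B$ for each run $B$, and give $(s_t)_{t\in B}$ the density
$$\prod_{t\in B}(1+as_t/L)+\sigma_B2^{-|B|}\rho^{\mathrm{gap}(B)}s^B.$$
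It is nonnegative because $1+as_t/L\ge1/2$. Every proper subcollection of these coordinates has the same law as under $P_a$. In particular, the means are correct because $|B|\ge2$. Let the runs and the coordinates outside $A$ be mutually independent, the latter distributed as under $P_a$.

Consider the periods up to $t$ and the periods from $t+g$ on. At most one run meets both sets. If none does, or if that run has an element strictly between $t$ and $t+g$, the two sets of coordinates are independent. Otherwise $g\le\mathrm{gap}(B)$ for that run. The joint law is then within $\rho^{\mathrm{gap}(B)}\le\rho^g$ in total variation of the product of its two marginals. So the law is $a$-admissible.

Now average uniformly over the signs subject to $\prod_B\sigma_B=1$, or subject to $\prod_B\sigma_B=-1$. Products over nonempty proper subfamilies of the signs average to zero. Hence both functions
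$$P_a\pm2^{-|A|}\rho^{\mathrm{cost}(A)}f_{a,A}$$
belong to $\mathcal H_a$. Convexity completes the proof. ■

**Lemma A.5** *Put $\Xi=(1+8M/L)^T\rho^{-T/\underline d}$ and $m(a)=\min(|a|,|1-a|)$. There are functions $R_a$ on $\{-1,1\}^T$, polynomial in $a$ of degree at most $K'$, with $R_0=P_0$ and $R_1=P_1$, such that for $|a|\le M$:*

(a) *if $K'=2$ and $6m(a)\Xi\le1$, then $R_a\in\mathcal H_a$;*

(b) *if $K'\ge3$ and $|\lambda|m(a)\Xi\le1$, then $P_a+\lambda(R_a-P_a)\in\mathcal H_a$.*

**Proof.** (a) Here $\underline d=2$. Split the periods into consecutive halves of lengths $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. Let $R_a$ be the product over the halves $I$ of
$$1-a+a\prod_{t\in I}(1+s_t/L).$$
The inner product and its reciprocal are at most $(1-1/L)^{-T}\le\Xi$. Since $m(a)\Xi\le1$, each factor is nonnegative. So $R_a$ is a law with $\mathbb E(Ls_t)=a$.

The halves are independent, so the mixing coefficient vanishes for $g\ge T/2$. Also, $R_a$ is within $2m(a)$ in total variation of one of the IID laws $P_0$ and $P_1$. For $g<T/2$, its mixing coefficient is therefore at most $6m(a)\le\rho^{T/2}\le\rho^g$.

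(b) Here $\underline d=\log_2(K'+1)$. With $h$ as in Lemma A.3, put
$$R_a=\sum_{S\subseteq\{1,\ldots,T\}}a^{r(S)}L^{-|S|}s^S.$$
Its degree is at most $K'$, and it equals $P_a$ at $a=0$ and $a=1$. Inverting the definition of $\phi_a$ gives $a^{r(S)}=\sum_{A\subseteq S}\phi_a(A)a^{|S|-|A|}$. Therefore
$$R_a-P_a=\sum_{|A|\ge2}\phi_a(A)L^{-|A|}f_{a,A}.$$
For $A\ne\varnothing$, $\phi_a(A)$ vanishes at $a=0$ and $a=1$. It is a sum of $2^{|A|}$ signed powers of $a$, each of degree at most $|A|$. The mean value theorem gives $|\phi_a(A)|\le m(a)(4M)^{|A|}$. By Lemma A.3,
$$\sum_{|A|\ge2}|\phi_a(A)|(2/L)^{|A|}\rho^{-\mathrm{cost}(A)}\le m(a)\rho^{-T/\underline d}\sum_A(8M/L)^{|A|}=m(a)\Xi.$$
Lemma A.4 applies. ■

**Proof of Theorem 2.4.** Number the collinear slopes first. Write $\alpha_k^*=\alpha_1^*+a_kv$ for $k\le K'$, where $v=\alpha_2^*-\alpha_1^*$, $a_1=0$ and $a_2=1$. Let $M=1+\max_k|a_k|$. Choose $L\ge2M$ with $1+8M/L\le\rho^{-\epsilon/(2\underline d)}$, and put
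$$\delta=2\rho^{(1+\epsilon)T/\underline d}/\|v\|.$$
Then $\delta\Xi\to0$ as $T\to\infty$.

*Step 1: moment matching.* Set $b_1=\delta$, and $b_k=a_k$ for $3\le k\le K'$. For large $T$ there are $b_2=1+O(\delta)$ and $\pi_k=1/K+O(\delta)$ such that
$$\sum_{k\le K'}\pi_kf(b_k)=\frac1K\sum_{k\le K'}f(a_k)\quad\text{for all polynomials $f$ of degree at most }K'. \tag{A.10}$$
This follows from the implicit function theorem, applied at $\delta=0$ to $K'+1$ equations in $(\pi_1,\ldots,\pi_{K'},b_2)$. The Jacobian is nonsingular, because a polynomial of degree at most $K'$ that vanishes at every $a_k$ and has zero derivative at $a_2$ is zero.

Apply (A.10) to $a\mapsto R_a$, and use $R_0=P_0$ and $R_1=P_1$. Rearranging gives
$$\frac1K\sum_{k\le K'}P_{a_k}=\sum_{k\le K'}\pi_k\tilde P_k,\qquad \tilde P_k=P_{b_k}+\lambda_k(R_{b_k}-P_{b_k}), \tag{A.11}$$
where $\lambda_1=\lambda_2=1$ and $\lambda_k=1-1/(K\pi_k)$ for $k\ge3$. In every case $|\lambda_k|m(b_k)=O(\delta)$. By Lemma A.5, $\tilde P_k\in\mathcal H_{b_k}$ for large $T$.

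*Step 2: the regression.* Take $\mu_i=0$ and $x_{it}$ IID uniform on $\{-1,1\}^p$. For a unit with slope $\alpha_1^*+av$, draw $s_i$ from an $a$-admissible law, independently of the regressors. Set
$$u_{it}=(Ls_{it}-a)v'x_{it},\qquad\text{so that}\qquad y_{it}=(\alpha_1^*+Ls_{it}v)'x_{it}.$$
The errors are bounded and have mean zero given the regressors. Past and future regressors are independent, so conditioning on them shows that $(x_{it},u_{it})$ inherits the mixing bound $\rho^g$. The observed data depend on $a$ only through the law of $s_i$. Units in groups $k>K'$ have slope $\alpha_k^*$ and errors that are independent fair signs.

*Step 3: two indistinguishable models.* In the first model, units are assigned independently to groups with probabilities $1/K$. A unit in group $k\le K'$ has $a=a_k$ and law $P_{a_k}$.

In the second model, group $k\le K'$ has probability $\pi_k$ and $a=b_k$. Each of its units independently draws a $b_k$-admissible law from a mixture that represents $\tilde P_k$. The other groups are unchanged.

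By (A.11), the observed panel has the same distribution in the two models. For large $T$, their sets of slopes are at Hausdorff distance at least $\delta\|v\|$. So in one of the models, $\tilde{\boldsymbol\alpha}$ has error at least $\delta\|v\|/2$ with probability at least $1/2$.

This probability is an average over memberships and unit laws. By Chebyshev's inequality, the draws with some $N_k<N/(2K)$ have total probability at most $C/N$. Some remaining draw therefore has error probability at least $1/2-C/N$. It defines a panel with all the stated properties.

For the last assertion, choose $\epsilon$ with $(1+\epsilon)\limsup T/\ell_N<\underline d$. Then $\rho^{(1+\epsilon)T/\underline d}\ge N^{-1/2+\eta}$ eventually, for some $\eta>0$. The oracle error is $O_P((NT)^{-1/2})$ by (A.6). ■

## B Proof of the Results in Section 3

**Proof of Theorem 3.1.** We have $\psi_{iI}(\beta)=e_{iI}+H_{iI}(\beta_i^0-\beta)$ with $e_{iI}=|I|^{-1}\sum_{t\in I}z_{it}\Delta u_{it}$. Parts (a) and (b) of Lemma A.1 follow from B1(ii)–(iii). Part (c) follows from (F2), and part (d) from $T-Jb<J$.

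The proofs of Theorems 2.1–2.3 use only that lemma, A1(i), A1(v) and (A.6). Under B1(iv), (A.6) holds with the bounded nonrandom matrix $A_k=(\bar Q_k'W_k^0\bar Q_k)^{-1}\bar Q_k'W_k^0$. Since $A_k\bar Q_k=I_p$, the matrix $A_k\Omega_kA_k'$ is uniformly positive definite when $\Omega_k$ is. Those proofs therefore apply unchanged.

For the lower bound, use the panels of Theorem 2.4 on periods $0,\ldots,T$, with $z_{it}=\Delta x_{it}$ and $W_k=I_p$. Then $Q_i=2I_p$ and $\mathbb E(z_{it}\Delta u_{it})=0$. The differenced process is bounded and has mixing coefficients at most $\rho^{g-1}$, so B1 holds. ■

## REFERENCES

BONHOMME, S., K. JOCHMANS, AND J.-M. ROBIN (2016): "Non-parametric Estimation of Finite Mixtures from Repeated Measurements," *Journal of the Royal Statistical Society, Series B* 78, 211–229.

BONHOMME, S., AND E. MANRESA (2015): "Grouped Patterns of Heterogeneity in Panel Data," *Econometrica* 83, 1147–1184.

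DOUKHAN, P. (1994): *Mixing: Properties and Examples.* Springer, New York.

DZEMSKI, A., AND R. OKUI (2021): "Convergence Rate of Estimators of Clustered Panel Models with Misclassification," *Economics Letters* 203, 109844.

HALL, P., AND X.-H. ZHOU (2003): "Nonparametric Estimation of Component Distributions in a Multivariate Mixture," *Annals of Statistics* 31, 201–224.

KASAHARA, H., AND K. SHIMOTSU (2009): "Nonparametric Identification of Finite Mixture Models of Dynamic Discrete Choices," *Econometrica* 77, 135–175.

LINDSAY, B. G. (1989): "Moment Matrices: Applications in Mixtures," *Annals of Statistics* 17, 722–740.

LIU, R., Z. SHANG, Y. ZHANG, AND Q. ZHOU (2020): "Identification and Estimation in Panel Models with Overspecified Number of Groups," *Journal of Econometrics* 215, 574–590.

MÉNARD, L., AND A. SINGH (2016): "Percolation by Cumulative Merging and Phase Transition for the Contact Process on Random Graphs," *Annales Scientifiques de l'École Normale Supérieure* 49, 1189–1238.

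MERLEVÈDE, F., M. PELIGRAD, AND E. RIO (2009): "Bernstein Inequality and Moderate Deviations under Strong Mixing Conditions," *IMS Collections: High Dimensional Probability V*, 273–292.

NISHI, M. (2025): "K-Means Panel Data Clustering in the Presence of Small Groups," arXiv:2508.15408.

PATTON, A. J., AND B. M. WELLER (2023): "Testing for Unobserved Heterogeneity via k-means Clustering," *Journal of Business & Economic Statistics* 41, 737–751.

SHAO, Q.-M., AND H. YU (1996): "Weak Convergence for Weighted Empirical Processes of Dependent Sequences," *Annals of Probability* 24, 2098–2127.

SMOLYAK, S. A. (1963): "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady* 4, 240–243.

SU, L., Z. SHI, AND P. C. B. PHILLIPS (2014): "Identifying Latent Structures in Panel Data," working paper, May 27. Revised version in *Econometrica* 84 (2016), 2215–2264.

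VIDAL, R., S. SOATTO, Y. MA, AND S. SASTRY (2003): "An Algebraic Geometric Approach to the Identification of a Class of Linear Hybrid Systems," *Proceedings of the 42nd IEEE Conference on Decision and Control*, 167–172.

WU, Y., AND P. YANG (2020): "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *Annals of Statistics* 48, 1981–2007.
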